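# Worst-Case Value-at-Risk of Non-Linear Portfolios: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zymler, Kuhn and Rustem evaluated the worst-case Value-at-Risk (VaR) of a derivative portfolio over all distributions of the underlying returns with a given mean and a given positive definite covariance matrix. They treated the concave polyhedral losses generated by long option positions, as well as arbitrary quadratic losses. In both models the worst-case VaR equals the worst-case Conditional VaR, is coherent, and is the value both of a robust optimization problem and of a conic program. We give a short proof of these results under the same assumptions. The idea is to replace the tail of a distribution by one on which the loss is constant, and then to restore the prescribed moments with a single Gaussian component. The equality of the two risk measures, their robust representation and their coherence follow without any duality argument. The conic programs require in addition only the finite-dimensional minimax theorem. Neither duality for moment problems, nor the S-lemma, nor the non-linear Farkas lemma is invoked.

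**Key words.** Value-at-Risk, Conditional Value-at-Risk, Derivatives, Robust Optimization, Chebyshev Inequalities

## 1 Introduction

An investor who limits risk by means of Value-at-Risk (VaR) meets two obstacles. The quantile depends on a return distribution that she does not know, and it may increase when she diversifies, in violation of the coherence axioms of Artzner *et al.* [1]. El Ghaoui *et al.* [4] addressed the first obstacle by taking the worst case over all distributions with given means and covariances. For a linear portfolio, this worst-case VaR is the largest loss on an ellipsoid.

Zymler, Kuhn and Rustem [15] extended the theory to derivatives. Their *Worst-Case Polyhedral VaR* (WPVaR) covers long positions in European options that expire at the investment horizon. Their *Worst-Case Quadratic VaR* (WQVaR) covers delta-gamma portfolios with curvature of either sign. They showed that each measure has a conic and a robust reformulation and coincides with the worst-case Conditional Value-at-Risk (CVaR). In these models, therefore, the second obstacle disappears together with the first.

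The proofs in [15] first dualize an infinite-dimensional moment problem. The resulting semi-infinite constraint is removed by the non-linear Farkas lemma in one model and by the S-lemma in the other. An exceptional threshold at which strict feasibility fails must be set aside, and a bilinear matrix inequality must be rescaled. The robust form of WQVaR takes a further saddle point argument and semidefinite duality. The equality with worst-case CVaR is imported from a companion paper [14, Theorem 2.2]. Nguyen *et al.* [7] follow a similar dual route when the moments are themselves uncertain; see also the survey [5].

Parts of the theory have more direct treatments. For concave losses the tail events are convex, and sharp bounds on their probabilities go back to Marshall and Olkin [6]. Yang and Xu [13] relate such chance constraints to robust optimization under a quasi-convexity assumption. Cai *et al.* [3] and Pesenti *et al.* [8] obtain identities between worst-case risk measures by concentrating part of a distribution at its conditional mean. We use that device for concave losses. It does not suffice for general quadratic losses, where concentration can lower the expected loss.

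The closest precursor in the quadratic case is the constructive proof of generalized Chebyshev bounds by Vandenberghe, Boyd and Comanor [12]. They split the moment matrix into pieces. Each tail piece is then realized, through a case analysis, by a discrete distribution that satisfies a quadratic inequality and has exactly the required moments. We adopt their splitting, but we ask only that the moment matrix of the tail be *dominated* by its target. One formula then produces the tail, whatever the signs of the curvature and the rank of the target. The formula rests on the random signs that Ben-Tal and Nemirovski [2] use in proving the S-lemma, and it is related to the rank-one decomposition of Sturm and Zhang [11].

The results below are thus due to [14, 15], and the individual devices are classical. Our contribution is the proof, which has three features.

1. One cycle of three inequalities shows that worst-case VaR, worst-case CVaR and the robust counterpart coincide for concave losses and for quadratic losses. It uses Markov's inequality, Jensen's inequality and the diagonalization of one symmetric matrix. No constraint qualification is needed, and no threshold is exceptional.
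2. The conic programs are derived afterwards, by a finite-dimensional calculation. The only result that we quote for this purpose is the minimax theorem for biaffine functions.
3. Every theorem and corollary of [15] follows in a few lines under its original hypotheses. These are Theorems 4.1–4.3, 5.1, 5.2 and 6.1 and Corollaries 5.1 and 6.1.

**Notation.** We write $\mathbb S^k$ for the symmetric $k\times k$ matrices, $\langle X,Y\rangle=\operatorname{Tr}(XY)$ for their inner product and $\preceq$ for the semidefinite order. The matrix $X^+$ arises from $X\in\mathbb S^k$ by replacing its negative eigenvalues by zero. For $\xi\in\mathbb R^n$ we let $z(\xi)=(\xi,1)\in\mathbb R^{n+1}$, and we set $J=\operatorname{diag}(0,\dots,0,1)\in\mathbb S^{n+1}$. A vector of ones is denoted by $e$.

## 2 Worst-Case Risk Measures

Throughout the paper we fix $\epsilon\in(0,1)$, a vector $\mu\in\mathbb R^n$ and a matrix $\Sigma\succ0$. Let $\mathcal P$ be the set of distributions on $\mathbb R^n$ with mean $\mu$ and covariance matrix $\Sigma$. For a loss function $L:\mathbb R^n\to\mathbb R$ of the basic asset returns, define

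$$
\begin{aligned}
\mathrm{WVaR}_\epsilon(L)&=\inf\Big\{\gamma:\ \sup_{\mathbb P\in\mathcal P}\mathbb P\{L\ge\gamma\}\le\epsilon\Big\},\\
\mathrm{WCVaR}_\epsilon(L)&=\sup_{\mathbb P\in\mathcal P}\ \inf_{\beta\in\mathbb R}\Big\{\beta+\frac1\epsilon\,\mathbb E_{\mathbb P}(L-\beta)^+\Big\}.
\end{aligned}
$$

These are the definitions of [15]. The first is written there with a minimum, which has to be read as an infimum, since it is not attained for a constant loss.

The *moment matrix* of a distribution $\mathbb Q$ with finite second moments is $Z_{\mathbb Q}=\mathbb E_{\mathbb Q}[zz^T]$. It lies in the convex set

$$
\mathcal Z=\left\{Z=\begin{bmatrix}X&x\\x^T&1\end{bmatrix}\in\mathbb S^{n+1}:\ Z\succeq0\right\}.
$$

Conversely, every $Z\in\mathcal Z$ satisfies $X-xx^T\succeq0$. It is therefore the moment matrix of a possibly degenerate Gaussian distribution, with mean $x$ and covariance matrix $X-xx^T$. We call $x$ the *mean* of $Z$. In this notation,

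$$
\mathcal P=\{\mathbb P:\ Z_{\mathbb P}=\Omega\},\qquad
\Omega=\begin{bmatrix}\Sigma+\mu\mu^T&\mu\\ \mu^T&1\end{bmatrix}\succ0 .
$$

We need two uncertainty sets from [15]. With $\kappa(\epsilon)=\sqrt{(1-\epsilon)/\epsilon}$, they are

$$
\mathcal U^q_\epsilon=\{Z\in\mathcal Z:\ \epsilon Z\preceq\Omega\},\qquad
\mathcal U_\epsilon=\{\xi\in\mathbb R^n:\ (\xi-\mu)^T\Sigma^{-1}(\xi-\mu)\le\kappa(\epsilon)^2\}.
$$

Both are convex and compact, and they contain $\Omega$ and $\mu$, respectively.

## 3 Worst-Case VaR for Concave and Quadratic Losses

To a loss of either type we attach a *lifted loss* $\hat L:\mathcal Z\to\mathbb R$, given by

$$
\hat L(Z)=\begin{cases}
L(x)&\text{if $L$ is concave, where $x$ is the mean of $Z$},\\
\langle A,Z\rangle&\text{if $L(\xi)=z(\xi)^TA\,z(\xi)$ with $A\in\mathbb S^{n+1}$}.
\end{cases}\tag{1}
$$

If $L$ is both concave and quadratic, either definition may be chosen, and everything below holds for both choices. The function $\hat L$ is continuous. By Jensen's inequality in the first case and by linearity in the second, every $\mathbb Q$ with finite second moments satisfies

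$$
\mathbb E_{\mathbb Q}L\le\hat L(Z_{\mathbb Q}).\tag{2}
$$

The expectation exists in $[-\infty,\infty)$ because a concave loss has an affine majorant.

### 3.1 Robust Optimization Perspective

The following theorem is the main result.

**Theorem 3.1** *If $L:\mathbb R^n\to\mathbb R$ is concave or (possibly indefinite) quadratic, then*

$$
\mathrm{WVaR}_\epsilon(L)=\mathrm{WCVaR}_\epsilon(L)=\max_{Z\in\mathcal U^q_\epsilon}\hat L(Z).\tag{3}
$$

**Proof:** See Appendix B.

The proof explains where $\mathcal U_\epsilon^q$ comes from. The worst $\epsilon$-fraction of any $\mathbb P\in\mathcal P$ has its moment matrix in this set, which bounds CVaR from above. In the other direction, Lemma A.1 turns a matrix $Z$ into a tail on which the loss is identically $\hat L(Z)$, which bounds VaR from below.

**Corollary 3.1** *If $L:\mathbb R^n\to\mathbb R$ is concave, then the common value in* (3) *is $\max_{\xi\in\mathcal U_\epsilon}L(\xi)$.*

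**Proof:** We must show that the means of the matrices in $\mathcal U^q_\epsilon$ form the set $\mathcal U_\epsilon$. Among the matrices in $\mathcal Z$ with mean $x$, the least in the order $\preceq$ is $z(x)z(x)^T$. Hence $x$ occurs if and only if $\epsilon\,z(x)z(x)^T\preceq\Omega$, that is, if and only if

$$
\frac1\epsilon\ \ge\ z(x)^T\Omega^{-1}z(x)=1+(x-\mu)^T\Sigma^{-1}(x-\mu).\qquad\blacksquare
$$

### 3.2 Semidefinite Reformulation

For a quadratic loss, the maximum in (3) is already a semidefinite program (SDP). To optimize over portfolios one prefers a minimization problem.

**Theorem 3.2** *Let $L(\xi)=-\theta-\Delta^T\xi-\frac12\xi^T\Gamma\xi$ with arbitrary $\theta\in\mathbb R$, $\Delta\in\mathbb R^n$ and $\Gamma\in\mathbb S^n$. Then*

$$
\begin{aligned}
\mathrm{WVaR}_\epsilon(L)=\inf\quad&\gamma\\
\text{s.t.}\quad&M\in\mathbb S^{n+1},\quad\tau,\gamma\in\mathbb R,\\
&\langle\Omega,M\rangle\le\tau\epsilon,\quad M\succeq0,\quad\tau\ge0,\\
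&M+\begin{bmatrix}\Gamma&\Delta\\ \Delta^T&-\tau+2(\gamma+\theta)\end{bmatrix}\succeq0 .
\end{aligned}\tag{4}
$$

**Proof:** See Appendix B.

## 4 Worst-Case Polyhedral VaR

Consider a portfolio $w=(w^\xi,w^\eta)$ with weights $w^\xi\in\mathbb R^n$ in the basic assets and weights $w^\eta\in\mathbb R^{m-n}_+$ in European options that expire at the horizon. As in [15], the vector of asset returns is

$$
f(\xi)=\big(\xi,\ \max\{-e,\ a+B\xi-e\}\big),
$$

where the maximum is componentwise and the constants $a$ and $B$ encode strikes and prices. By definition, $\mathrm{WPVaR}_\epsilon(w)$ is the worst-case VaR of the loss $-w^Tf$.

**Theorem 4.1** ([15, Theorems 4.1–4.3]) *Let $w^\eta\ge0$, and set $\Delta_y=w^\xi+B^Ty$ and $\theta_y=a^Ty-e^Tw^\eta$. Then*

$$
\mathrm{WPVaR}_\epsilon(w)=\max_{\xi\in\mathcal U_\epsilon}\,-w^Tf(\xi)
=\min_{0\le y\le w^\eta}\Big\{-\theta_y-\mu^T\Delta_y+\kappa(\epsilon)\big\|\Sigma^{1/2}\Delta_y\big\|_2\Big\}.\tag{5}
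$$

*This is also the optimal value of the SDP obtained from* (4) *by setting $(\theta,\Delta,\Gamma)=(\theta_y,\Delta_y,0)$ and adding the decision variable $y$ with $0\le y\le w^\eta$.*

**Proof:** Put $L_y(\xi)=-\theta_y-\Delta_y^T\xi$. For scalars $c\ge0$ and $u$ we have $c\max\{-1,u-1\}=\max_{0\le y\le c}yu-c$. Hence $-w^Tf=\min_{0\le y\le w^\eta}L_y$, which is concave. Corollary 3.1 and the minimax theorem (Lemma A.2) give

$$
\mathrm{WPVaR}_\epsilon(w)=\max_{\xi\in\mathcal U_\epsilon}\ \min_{0\le y\le w^\eta}L_y(\xi)=\min_{0\le y\le w^\eta}\ \max_{\xi\in\mathcal U_\epsilon}L_y(\xi).
$$

Evaluating the last maximum by the Cauchy–Schwarz inequality yields (5). By Corollary 3.1 the same maximum equals $\mathrm{WVaR}_\epsilon(L_y)$, and evaluating it by Theorem 3.2 yields the SDP. ∎

## 5 Worst-Case Quadratic VaR

In the delta-gamma model, a portfolio $w\in\mathbb R^m$ has the loss

$$
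L_w(\xi)=-z(\xi)^TQ(w)\,z(\xi),\qquad
Q(w)=\frac12\begin{bmatrix}\Gamma(w)&\Delta(w)\\ \Delta(w)^T&2\theta(w)\end{bmatrix},
$$

where the greeks $\theta(w)$, $\Delta(w)$ and $\Gamma(w)$ are linear in $w$. Short positions are allowed, and $\mathrm{WQVaR}_\epsilon(w)$ is defined as $\mathrm{WVaR}_\epsilon(L_w)$.

**Theorem 5.1** ([15, Theorems 5.1 and 5.2, Corollary 5.1]) *For every $w\in\mathbb R^m$,*

$$
\mathrm{WQVaR}_\epsilon(w)=\max_{Z\in\mathcal U^q_\epsilon}-\langle Q(w),Z\rangle,
$$

*and this is the optimal value of* (4) *with the data $\theta(w),\Delta(w),\Gamma(w)$. If $\Gamma(w)\succeq0$, it also equals $\max_{\xi\in\mathcal U_\epsilon}L_w(\xi)$.*

**Proof:** The three claims are Theorem 3.1, Theorem 3.2 and Corollary 3.1 applied to $L_w$. ∎

**Remark 5.1** Theorems 4.1 and 5.1 hold for each portfolio separately. Minimizing over the admissible portfolios therefore gives the equivalences between portfolio optimization problems stated in [15].

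**Example 5.1** Let $n=2$, $\mu=0$, $\Sigma=I$ and $L(\xi)=\xi_1^2-\xi_2^2$. Every $Z\in\mathcal U_\epsilon^q$ has $Z_{11}\le1/\epsilon$ and $Z_{22}\ge0$. Thus $Z=\operatorname{diag}(1/\epsilon,0,1)$ is optimal in (3), and the worst-case VaR is $1/\epsilon$. The construction of Lemma A.1 splits the tail equally between the points $(\pm\epsilon^{-1/2},0)$. Concentrating this tail at its mean would reduce the loss to zero, and the largest loss on $\mathcal U_\epsilon$ is only $1/\epsilon-1$.

## 6 Worst-Case CVaR and Coherence

A risk measure $\rho$ on a convex cone of losses containing the constants is *coherent* if it is monotone, subadditive and positively homogeneous and satisfies $\rho(L+c)=\rho(L)+c$ for all $c\in\mathbb R$.

**Corollary 6.1** ([15, Theorem 6.1 and Corollary 6.1]) *On the cone of real-valued concave losses, and likewise on the space of quadratic losses, $\mathrm{WVaR}_\epsilon$ equals $\mathrm{WCVaR}_\epsilon$ and is coherent. In particular, this holds for* WPVaR *on portfolios with $w^\eta\ge0$ and for* WQVaR *on all portfolios.*

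**Proof:** The equality is part of Theorem 3.1. Monotonicity and the rule for constants are immediate from the definition of $\mathrm{WVaR}_\epsilon$. Within either class, the map $L\mapsto\hat L$ is additive and positively homogeneous. The maximum in (3) is therefore subadditive and positively homogeneous. ∎

**Remark 6.1** The polyhedral model does need the restriction on short sales. Take $n=1$, $\mu=0$, $\Sigma=1$ and the short-call loss $L(\xi)=(\xi-\kappa(\epsilon))^+$. The loss $\xi\mapsto\xi$ has worst-case VaR $\kappa(\epsilon)$, so $\mathrm{WVaR}_\epsilon(L)=0$. However, $\mathrm{WCVaR}_\epsilon(L)$ is at least the expectation of $L$ under the standard normal distribution, which is positive.

## 7 Conclusions

Worst-case VaR and worst-case CVaR agree for concave and for quadratic losses for one reason. The loss can be made constant on a tail without lowering its average or enlarging the moment matrix of the tail. Once this is known, the robust representation and coherence follow directly, and the conic programs of [15] reduce to matrix algebra and a finite-dimensional minimax exchange.

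## A Auxiliary Results

The first lemma is the only auxiliary result behind Theorem 3.1. The use of sign vectors in a diagonalizing basis is taken from [2].

**Lemma A.1** *Let $L$ be concave or quadratic, with $\hat L$ as in* (1). *For every $Z\in\mathcal Z$ there is a finitely supported distribution $\mathbb Q$ such that $Z_{\mathbb Q}\preceq Z$ and $L=\hat L(Z)$ on the support of $\mathbb Q$.*

**Proof:** In the concave case, take the point mass at the mean of $Z$.

In the quadratic case, put $\gamma=\langle A,Z\rangle$ and $C=A-\gamma J$. Choose an orthogonal matrix $O$ that diagonalizes $Z^{1/2}CZ^{1/2}$, and let $V=Z^{1/2}O$. Then $VV^T=Z$, and $V^TCV$ is diagonal with trace $\langle C,Z\rangle=0$. For each sign vector $s\in\{-1,1\}^{n+1}$ write $v_s=Vs=(u_s,t_s)\in\mathbb R^n\times\mathbb R$. Since $s_i^2=1$ and the average of $ss^T$ is the identity matrix,

$$
v_s^TCv_s=0\quad\text{for every }s,\qquad\qquad 2^{-(n+1)}\sum_sv_sv_s^T=Z .
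$$

Let $\mathbb Q$ place mass $2^{-(n+1)}t_s^2$ at the point $u_s/t_s$ for each $s$ with $t_s\neq0$. These masses sum to the last diagonal entry of $Z$, which is $1$. As $z(u_s/t_s)=v_s/t_s$, we obtain

$$
L(u_s/t_s)-\gamma=\frac{v_s^TCv_s}{t_s^2}=0,\qquad\qquad
Z_{\mathbb Q}=2^{-(n+1)}\sum_{s:\,t_s\ne0}v_sv_s^T\preceq Z.\qquad\blacksquare
$$

The second lemma is a special case of the classical minimax theorem. It is used only for the conic programs.

**Lemma A.2** ([9, Corollary 37.3.2]) *Let $\mathcal X$ and $\mathcal Y$ be non-empty closed convex subsets of Euclidean spaces, at least one of them bounded. If $K(x,y)$ is affine in each argument, then $\inf_{x\in\mathcal X}\sup_{y\in\mathcal Y}K=\sup_{y\in\mathcal Y}\inf_{x\in\mathcal X}K$.*

## B Proofs

**Proof of Theorem 3.1** Denote the maximum in (3) by $R$. It is attained because $\hat L$ is continuous and $\mathcal U^q_\epsilon$ is compact. We show that

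$$
\mathrm{WVaR}_\epsilon(L)\le\mathrm{WCVaR}_\epsilon(L)\le R\le\mathrm{WVaR}_\epsilon(L).
$$

*First inequality.* Let $\gamma>\mathrm{WCVaR}_\epsilon(L)$ and $\mathbb P\in\mathcal P$. Some $\beta$ satisfies $\mathbb E_{\mathbb P}(L-\beta)^+<\epsilon(\gamma-\beta)$. Then $\gamma>\beta$, and Markov's inequality gives $\mathbb P\{L\ge\gamma\}\le\epsilon$. As $\mathbb P$ was arbitrary, $\mathrm{WVaR}_\epsilon(L)\le\gamma$.

*Second inequality.* Given $\mathbb P\in\mathcal P$, we form its $\epsilon$-tail as in [10]. Choose a quantile $\beta$ with $\mathbb P\{L>\beta\}\le\epsilon\le\mathbb P\{L\ge\beta\}$. Let $\chi$ equal $1$ on $\{L>\beta\}$ and $0$ on $\{L<\beta\}$, and give it a constant value in $[0,1]$ on $\{L=\beta\}$ so that $\mathbb E_{\mathbb P}\chi=\epsilon$. Let $\mathbb Q$ have density $\chi/\epsilon$ with respect to $\mathbb P$. Since $\chi\le1$, we have $\epsilon Z_{\mathbb Q}\preceq\Omega$, that is, $Z_{\mathbb Q}\in\mathcal U^q_\epsilon$. Since $(L-\beta)^+=\chi\cdot(L-\beta)$, inequality (2) yields

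$$
\beta+\frac1\epsilon\,\mathbb E_{\mathbb P}(L-\beta)^+=\mathbb E_{\mathbb Q}L\le\hat L(Z_{\mathbb Q})\le R .
$$

*Third inequality.* Let $Z\in\mathcal U^q_\epsilon$ attain $R$. We need a tail of mass strictly greater than $\epsilon$, so we move $Z$ slightly towards $\Omega$. For $\lambda\in(0,1)$ define

$$
Z_\lambda=(1-\lambda)Z+\lambda\Omega\in\mathcal Z,\qquad p=\Big(\frac{1-\lambda}{\epsilon}+\lambda\Big)^{-1}\in(\epsilon,1).
$$

Let $\mathbb Q$ be the distribution that Lemma A.1 provides for $Z_\lambda$. Then $pZ_{\mathbb Q}\preceq pZ_\lambda\preceq\Omega$. Hence $(\Omega-pZ_{\mathbb Q})/(1-p)$ lies in $\mathcal Z$ and is the moment matrix of a Gaussian distribution $\mathbb G$. The mixture $\mathbb P=p\,\mathbb Q+(1-p)\,\mathbb G$ belongs to $\mathcal P$ and satisfies

$$
\mathbb P\{L\ge\hat L(Z_\lambda)\}\ge p>\epsilon .
$$

Thus $\mathrm{WVaR}_\epsilon(L)\ge\hat L(Z_\lambda)$, and $\hat L(Z_\lambda)\to R$ as $\lambda\downarrow0$. ∎

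**Proof of Theorem 3.2** We first note that every $C\in\mathbb S^{n+1}$ satisfies

$$
\max\{\langle C,Y\rangle:\ 0\preceq Y\preceq\Omega\}=\min\{\langle\Omega,N\rangle:\ N\succeq0,\ N\succeq C\}.\tag{6}
$$

Indeed, $\langle C,Y\rangle\le\langle N,Y\rangle\le\langle N,\Omega\rangle$ for all feasible $Y$ and $N$. For equality, let $S=\Omega^{1/2}$ and let $\Pi$ be the orthogonal projection onto the range of $(SCS)^+$. The matrices $Y=S\Pi S$ and $N=S^{-1}(SCS)^+S^{-1}$ are feasible, and both have objective value $\operatorname{Tr}(SCS)^+$.

Now write $L=z^TAz$ with $A=-\frac12\begin{bmatrix}\Gamma&\Delta\\ \Delta^T&2\theta\end{bmatrix}$. Then

$$
\begin{aligned}
\mathrm{WVaR}_\epsilon(L)
&=\sup_{0\preceq Y\preceq\Omega}\ \inf_{\beta\in\mathbb R}\Big\{\beta+\frac1\epsilon\langle A-\beta J,Y\rangle\Big\}\\
&=\inf_{\beta,N}\Big\{\beta+\frac1\epsilon\langle\Omega,N\rangle:\ N\succeq0,\ N\succeq A-\beta J\Big\}.
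\end{aligned}\tag{7}
$$

The first equality is Theorem 3.1 with $Y=\epsilon Z$, because the inner infimum equals $\langle A,Y\rangle/\epsilon$ if $\langle J,Y\rangle=\epsilon$ and $-\infty$ otherwise. The second follows by exchanging the supremum and the infimum (Lemma A.2) and applying (6).

Finally, make the invertible substitution $M=2N$, $\tau=2(\gamma-\beta)$ in (4). The constraint $\tau\ge0$ is redundant, since $\tau\epsilon\ge\langle\Omega,M\rangle\ge0$. The other constraints become

$$
\gamma\ge\beta+\frac1\epsilon\langle\Omega,N\rangle,\qquad N\succeq0,\qquad N\succeq A-\beta J.
$$

Hence (4) and (7) have the same optimal value. ∎
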